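\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\bar{\mathcal{R}}}

\begin{document}
\title{A Short Proof of the Regret Bound for Peer Offloading with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fog node that offloads a task learns its latency only after the task is finished. Yang et al.\ treated this as an adversarial bandit problem with delayed feedback, and stated a high-probability regret bound for an exponential-weights policy. We give a short, self-contained proof of that bound. It consists of one deterministic inequality and one exponential-moment estimate. The inequality says that the usual undelayed analysis stays valid once the probability of each arm is reduced by one step size for every task pending there. These counts are known before each decision, so the probabilistic step concerns a single draw. The proof covers all parameter values, improves the constants, and allows losses and delays that react to the learner. Convergence to Nash equilibrium in zero-sum games follows.
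\end{abstract}

\section{Introduction}
In a fog network, a busy fog node (FN) can reduce its latency by sending tasks to its peers. It does not know their queues or channels, and must learn from the tasks that they complete. The reports on those tasks come back late and out of order, while new tasks keep arriving.

Yang et al.\ \cite{Yang} proposed the delayed exponential based (DEB) algorithm for this problem. Their main theorem states that, with $K$ peers, $T$ tasks and total delay $D$, the regret is of order $\sqrt{(KT+D)\ln(K/\delta)}$ with probability $1-\delta$, with explicit constants and lower-order terms. This paper gives a simpler proof of that theorem.

\subsection{Prior Work}
DEB is a delayed version of EXP3 \cite{Auer} with implicit exploration, which was introduced in \cite{Kocak} and analyzed in high probability by Neu \cite{Neu}. Expected regret was bounded for constant delays in \cite{CGM} and for variable delays in \cite{Thune,Bistritz,ZS}. The work in \cite{Bistritz} also treats adaptive losses, and \cite{HC} treats arm-dependent delays.

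The argument in \cite{Yang} combines \cite{Thune} with \cite{Neu}. It compares the distributions at dispatch and at feedback through two stability lemmas, counts overlapping delay intervals, and applies a concentration lemma. Two of its steps need further justification. The delay term is bounded only in expectation. Also, one stability lemma is taken from a setting where the step size is at most $1/(4ed_{\max})$, with $d_{\max}$ the largest delay, and the theorem makes no such assumption.

The closest work, and the simplest high-probability analysis that we know, is that of Gy\"orgy and Joulani \cite[Sec.~4]{GJ}. They invoke a regret bound for a learner that sees every loss estimate in advance, bound the drift from that learner, exchange the order of summation, and apply Neu's lemma twice. In one application the coefficients depend on \emph{later} actions. This step relies on those actions being independent of the pending ones, and hence on an oblivious adversary. It also adds a term of order $d_{\max}\ln(1/\delta)$. In the refinement of \cite[App.~B.2]{Esposito}, the largest number of pending reports takes the place of $d_{\max}$. Neither term occurs in the bound of \cite{Yang}. These two analyses allow decreasing step sizes, which we do not consider. The authors of \cite{Jin} take another route and change the estimator.

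\subsection{Contribution and Organization}
We remove the delays from the problem before any probability is used. The contributions are the following.
\begin{itemize}
\item We prove an inequality that holds for every sequence of actions and delays (Lemma~\ref{lem:path}). As in \cite{GJ}, we compare with a sequence that receives its feedback at once. What is new, to our knowledge, is that this sequence reuses the normalization increments of the real algorithm, and that no task may lower it by more than the step size.
\item We deduce the theorem of \cite{Yang}, with smaller constants, from a one-slot calculation in the manner of \cite{Neu} (Lemma~\ref{lem:slot}). The proof has no stability lemma, no products of loss estimates from different slots, and no independence argument. It quotes no regret or concentration theorem.
\item We recover the equilibrium theorem of \cite{Yang} by the standard no-regret argument.
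\end{itemize}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:single} and~\ref{sec:multi} state the results for one agent and for two, and Section~\ref{sec:concl} concludes. The appendices contain the complete proofs.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{Network Model}
A task FN has $K$ service FNs, called arms. In slot $t=1,\dots,T$, the environment fixes losses $l_t^1,\dots,l_t^K\in[0,1]$. The task FN then sends task $t$ to an arm $I_t$ drawn from a distribution $\bm p_t$. It learns $l_t^{I_t}$ at the end of slot $t+d_t$, where $d_t\ge0$ is an integer. Write
\[
\mathcal L_t=\{s:s+d_s=t\},\qquad D=\sum_{t=1}^T d_t .
\]
In \cite{Yang}, a task unanswered after $d_{\max}$ slots is abandoned and given loss $1$. Here this is a report of loss $1$ with delay $d_{\max}$.

Let $\mathcal F_t$ be the history just before $I_t$ is drawn. It includes the losses up to slot $t$, and $I_s$ and $\mathcal L_s$ for $s<t$. Our only probabilistic assumption is
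\[
\Pr(I_t=i\mid\mathcal F_t)=p_t^i .
\]
Thus the losses and delays may be fixed in advance, but they may also depend on earlier actions, and $d_t$ may depend on $I_t$.

\subsection{Problem Formulation}
The quantity to be bounded is the realized regret
\begin{equation}
\Reg=\sum_{t=1}^T l_t^{I_t}-\min_j\sum_{t=1}^T l_t^j .
\end{equation}
It counts all $T$ tasks, whether or not their reports arrive. The bound in \cite{Yang} has an additional term $|\mathcal M|\ge0$ for the regret due to missing reports, which we will not need.\footnote{For delays fixed in advance, one may prefer to score abandoned tasks by their original losses. The recorded loss vector of such a slot is $(1,\dots,1)$ and adds nothing to $\Reg$. Hence \eqref{eq:main} bounds the regret over the other slots, and $|\mathcal M|$ accounts for the abandoned ones.}

\section{Single-agent Setting}
\label{sec:single}
\subsection{The delayed exponential based algorithm}
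DEB has a step size $\eta>0$ and an exploration parameter $\beta>0$. Starting from $w_1^i=1$, it sets
\begin{align}
p_t^i&=w_t^i/W_t,\qquad W_t=\textstyle\sum_i w_t^i,\\
\tilde l_t^i&=\frac{l_t^i}{p_t^i+\beta l_t^i}\,\mathbf 1\{I_t=i\},\\
w_{t+1}^i&=w_t^i\exp\Big(-\eta\sum_{s\in\mathcal L_t}\tilde l_s^i\Big).\label{eq:update}
\end{align}
Each estimate uses the probability at dispatch, as in the analysis of \cite{Yang}, and enters the weights when its report arrives.

\subsection{Performance analysis}
\begin{theorem}\label{thm:regret}
Let $\eta,\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{align}
\Reg\le{}&\frac{\ln K}{\eta}+\frac{\ln(K/\delta)}{2\beta}+\eta D\nonumber\\
&+\Big(\frac\eta2+\beta\Big)\Big(KT+\frac{\ln(K/\delta)}{2\beta}\Big).\label{eq:main}
\end{align}
On the same event, therefore,
\begin{align}
\Reg\le{}&\frac{\ln K}{\eta}+\frac{\ln(K/\delta)}{2\beta}+\eta D+|\mathcal M|\nonumber\\
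&+\Big(\frac{\eta e}2+\beta\Big)\Big(KT+\frac{K\ln(K/\delta)}{2\beta}\Big).\label{eq:source}
\end{align}
If $D$ is deterministic, or is replaced by a deterministic upper bound, then $\eta=2\beta=\sqrt{\frac{\ln K+\ln(K/\delta)}{D+(e+1)KT/2}}$ gives
\begin{align}
\Reg\le{}&2\sqrt{\Big(D+\frac{e+1}2KT\Big)(2\ln K-\ln\delta)}\nonumber\\
&+\frac{e+1}2K\ln\frac K\delta+|\mathcal M|.\label{eq:tuned}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

Inequalities \eqref{eq:source} and \eqref{eq:tuned} are Theorem~1 of \cite{Yang}. The sharper form \eqref{eq:main} shows that the delays add only $\eta D$ to the bound, at every confidence level.

\section{Multi-agent Setting}
\label{sec:multi}
\subsection{Problem Formulation}
Two players run DEB, each with its own delays, in a zero-sum game with cost matrix $U\in[0,1]^{K\times K}$. We extend $U$ bilinearly to mixed strategies. Given the past, the players draw $I_t\sim\bm p_t$ and $J_t\sim\bm q_t$ independently. As in \cite{Yang}, row $i$ has loss $U(i,\bm q_t)$ and column $j$ has loss $1-U(\bm p_t,j)$. We also allow the sampled losses $U(i,J_t)$ and $1-U(I_t,j)$.

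\subsection{Equilibrium Formulation}
The duality gap
\[
G(\bm p,\bm q)=\max_jU(\bm p,j)-\min_iU(i,\bm q)
\]
is continuous and nonnegative. Its zero set $\mathcal N_0$ is the set of Nash equilibria, which is nonempty by the minimax theorem. Let $\bar{\bm p}_T$ and $\bar{\bm q}_T$ be the averages of the two players' distributions over the $T$ slots.

\begin{theorem}\label{thm:nash}
Let all delays be at most a constant $d_{\max}$. For horizon $T$, let each player use $\eta=2\beta=\Theta(T^{-1/2})$, as the tuning in Theorem~\ref{thm:regret} does for fixed $\delta$. Then the expected $\ell_1$ distance from $(\bar{\bm p}_T,\bar{\bm q}_T)$ to $\mathcal N_0$ tends to $0$ as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nash}.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We proved the high-probability regret bound for DEB by setting aside probability mass $\eta$ for each pending task. This suffices along every sample path, and it costs at most $\eta D$ in total. The bound therefore also holds when the dispatcher's own choices affect later latencies and delays, as they do in a queueing network.

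\appendices
\section{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}
We may deliver all outstanding reports at the end of slot $T$, since this changes no decision and does not increase $D$. For $t\le T+1$, define
\begin{align*}
n_t^i&=|\{s<t: I_s=i,\ s+d_s\ge t\}|,\\
r_t^i&=\max\{p_t^i-\eta n_t^i,\,0\}.
\end{align*}
So $n_t^i$ counts the tasks pending at arm $i$, and $r_t^i$ is the probability left after setting aside $\eta$ for each. For $t\le T$, both are $\mathcal F_t$-measurable. Task $s$ is pending in $d_s$ slots, which gives the usual count \cite{ZS,GJ}
\begin{equation}
\sum_{t=1}^T\sum_i(p_t^i-r_t^i)\le\eta\sum_{t=1}^T\sum_in_t^i\le\eta D.\label{eq:count}
\end{equation}

The first lemma is the familiar EXP3 inequality, with $r_t^i$ in place of $p_t^i$.

\begin{lemma}\label{lem:path}
On every sample path and for every arm $j$,
\[
\sum_{t=1}^T\Big(r_t^{I_t}-\frac\eta2\Big)\tilde l_t^{I_t}\le\frac{\ln K}\eta+\sum_{t=1}^T\tilde l_t^j .
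\]
\end{lemma}
\begin{proof}
Fix an arm $i$ and omit its superscript. Put $\theta_s=\exp(-\eta\tilde l_s)\in(0,1]$, which equals $1$ unless $I_s=i$. Dividing \eqref{eq:update} by $W_t$ gives
\begin{equation}
p_{t+1}=p_t\prod_{s\in\mathcal L_t}\theta_s+v_t,\label{eq:p}
\end{equation}
where $v_t=(1-W_{t+1}/W_t)\,p_{t+1}\ge0$. Define a second sequence with the same increments $v_t$. It applies each factor at dispatch, but never loses more than $\eta$ to it:
\[
z_1=p_1,\qquad z_{t+1}=z_t-\min\{(1-\theta_t)z_t,\eta\}+v_t .
\]

We claim that $z_t\ge r_t$ for all $t\le T+1$. Clearly $z_t\ge0$. Fix $t$. For the $n_t$ tasks $s$ pending at this arm in slot $t$, use $z_{s+1}\ge z_s-\eta+v_s$. For all other $s<t$, use $z_{s+1}\ge\theta_sz_s+v_s$. Unroll these inequalities, with $v_0=p_1$. All factors lie in $(0,1]$, so each subtraction costs at most $\eta$, and
\begin{align*}
z_t+\eta n_t&\ge\sum_{k=0}^{t-1}v_k\prod_{s:\,k<s,\ s+d_s<t}\theta_s\\
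&\ge\sum_{k=0}^{t-1}v_k\prod_{s:\,k<s+d_s<t}\theta_s=p_t .
\end{align*}
The second product contains every factor of the first, and the equality is \eqref{eq:p} unrolled. This proves the claim.

Now use the claim, the bound $r_t\tilde l_t\le p_t\tilde l_t\le1$, and $u-u^2/2\le1-e^{-u}\le u$ for $u\ge0$. They give
\begin{align*}
\eta\Big(r_t-\frac\eta2\Big)\tilde l_t\le(1-\theta_t)r_t
&\le\min\{(1-\theta_t)z_t,\eta\}\\
&=z_t-z_{t+1}+v_t .
\end{align*}
Sum over slots and arms. Nothing is pending in slot $T+1$, so the claim gives $\sum_iz_{T+1}^i\ge1=\sum_iz_1^i$. Hence the sum is at most
\[
\sum_{t=1}^T\Big(1-\frac{W_{t+1}}{W_t}\Big)\le\ln\frac{W_1}{W_{T+1}}\le\ln K+\eta\sum_{t=1}^T\tilde l_t^j,
\]
by $1-u\le-\ln u$ and $W_{T+1}\ge w_{T+1}^j$.
\end{proof}

Fix an arm $j$ and define
\[
Y_t=l_t^{I_t}-l_t^j+\tilde l_t^j-\Big(r_t^{I_t}-\frac\eta2\Big)\tilde l_t^{I_t}.
\]
Lemma~\ref{lem:path} says that
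\begin{equation}
\sum_{t=1}^T(l_t^{I_t}-l_t^j)\le\frac{\ln K}\eta+\sum_{t=1}^TY_t.\label{eq:reduce}
\end{equation}
Given $\mathcal F_t$, the variable $Y_t$ depends on $I_t$ alone. Put
\[
\gamma=\frac\eta2+\beta,\quad\lambda=\frac{2\beta}{1+\gamma},\quad c_t=\sum_i(p_t^i-r_t^i+\gamma).
\]

\begin{lemma}\label{lem:slot}
For every $t\le T$, we have $\E[e^{\lambda Y_t}\mid\mathcal F_t]\le e^{\lambda c_t}$.
\end{lemma}
\begin{proof}
Omit the subscript $t$. Let $x^i=l^i/(p^i+\beta l^i)$, and set
\[
a^j=1-r^j+\frac\eta2,\qquad a^i=p^i-r^i+\gamma\quad(i\ne j).
\]
If $I=j$, then $Y=a^jx^j$. If $I=i\ne j$, then $Y\le a^ix^i-l^j$, because $l^i\le(p^i+\beta)x^i$.

Every $a^i$ lies in $[0,1+\gamma]$, so $\lambda a^i/2\le\beta$. Following \cite{Neu}, put $u=\lambda a^il^i/p^i\ge0$ and note that $\lambda a^ix^i\le u/(1+u/2)\le\ln(1+u)$. That is,
\[
p^i\exp(\lambda a^ix^i)\le p^i+\lambda a^il^i .
\]
Summing over the values of $I$, and using $e^{-\lambda l^j}\le1$ and then $e^{-\lambda l^j}\le1-\lambda l^j+\lambda^2/2$, we get
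\begin{align*}
&\E[e^{\lambda Y}\mid\mathcal F_t]\le p^j+(1-p^j)e^{-\lambda l^j}+\lambda\sum_ia^il^i\\
&\qquad\le1+\lambda\Big[\frac\lambda2+\Big(p^j-r^j+\frac\eta2\Big)l^j+\sum_{i\ne j}a^il^i\Big].
\end{align*}
The losses are at most $1$ and have nonnegative coefficients, and $\lambda/2\le\beta$. So the bracket is at most $c_t$, and $1+\lambda c_t\le e^{\lambda c_t}$.
\end{proof}

By Lemma~\ref{lem:slot} and the tower rule, $\E\exp\big(\lambda\sum_t(Y_t-c_t)\big)\le1$. Markov's inequality and \eqref{eq:count} show that, with probability at least $1-\delta/K$,
\[
\sum_{t=1}^TY_t\le\eta D+\gamma KT+(1+\gamma)\frac{\ln(K/\delta)}{2\beta}.
\]
Insert this in \eqref{eq:reduce} and take a union bound over $j$ to obtain \eqref{eq:main}. Inequality \eqref{eq:source} follows term by term.

Finally, let $A=2\ln K-\ln\delta$ and $B=D+(e+1)KT/2$. For $\eta=2\beta$, the right side of \eqref{eq:source} equals
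\[
\frac A\eta+\eta B+\frac{e+1}2K\ln\frac K\delta+|\mathcal M|,
\]
and $\eta=\sqrt{A/B}$ gives \eqref{eq:tuned}.\hfill$\square$

\emph{Remark.} The expected regret is covered too. Lemma~\ref{lem:slot} and Jensen's inequality give $\E Y_t\le\E c_t$. By \eqref{eq:count} and \eqref{eq:reduce}, the expected regret against any fixed arm is then at most $(\ln K)/\eta+\gamma KT+\eta\,\E D$.

\section{Proof of Theorem~\ref{thm:nash}}
\label{app:nash}
The argument is the standard one \cite{FS}, used with delays in \cite{Bistritz,Yang}. Theorem~\ref{thm:regret} applies to each player; for sampled losses, include the opponent's current action in $\mathcal F_t$. Since $D\le d_{\max}T$, the right side of \eqref{eq:main} is $O(\sqrt T)$ for every fixed $\delta$. Also $\Reg\le T$, so $\E\Reg\le O(\sqrt T)+\delta T$. As $\delta$ is arbitrary, the two regrets satisfy
\[
\limsup_{T\to\infty}\ \E[\Reg^{\rm row}+\Reg^{\rm col}]/T\le0 .
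\]

For the losses $U(i,\bm q_t)$ and $1-U(\bm p_t,j)$, the terms $\E\,U(\bm p_t,\bm q_t)$ cancel between the players, leaving
\[
\E[\Reg^{\rm row}+\Reg^{\rm col}]=T\,\E\,G(\bar{\bm p}_T,\bar{\bm q}_T).
\]
For sampled losses the two sides differ by at most $2K\sqrt T$. Indeed, each of the $2K$ sums $\sum_t[U(i,J_t)-U(i,\bm q_t)]$ and $\sum_t[U(I_t,j)-U(\bm p_t,j)]$ is a martingale with increments in $[-1,1]$, so its mean absolute value is at most $\sqrt T$. In both cases $\E\,G(\bar{\bm p}_T,\bar{\bm q}_T)\to0$.

Let $\epsilon>0$. By compactness, there is $m>0$ such that $G\ge m$ at every pair whose distance from $\mathcal N_0$ is at least $\epsilon$. Distances are at most $4$, so the expected distance is at most $\epsilon+4\,\E\,G(\bar{\bm p}_T,\bar{\bm q}_T)/m$. Let $T\to\infty$ and then $\epsilon\to0$.\hfill$\square$

\end{document}
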